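# Dividing by Cost Makes Contextual Exploration Cycle: Only Prices Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions of a contextual bandit have different costs, a common way to design an experiment is to take the action with the most uncertainty, or the most information gain, per unit cost. We ask whether the experiment produced by such a rule settles down as more contexts are seen. It need not. For every cost ratio $\gamma>1$ we give a linear bandit with five contexts, two actions and three parameters on which both rules alternate forever between two designs. The first is nearly the cheapest and nearly the most informative design available. The second is nearly the most expensive and nearly the least informative. Information per unit cost therefore swings by a factor approaching $\gamma^2$, which is the largest possible for the fully updated variance rule. We then classify all smooth rules that score an action by its predictive variance and its cost. Such a rule converges on every instance if and only if it ranks actions by variance minus a price. Every other rule can be made to approximate an arbitrary continuous dynamical system.

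## 1 Introduction

Experiments for learning contextual policies often involve interventions with very different costs. In the court appearance problem of Chohlas-Wood et al. (2021), a client may receive a ride, a transit voucher or no assistance. The paper *Resource-efficient Pure Exploration for Contextual Bandits* (Anonymous, n.d.; RPE below) proposes two algorithms for such settings. S-P_COST divides predictive variance by cost, and IG_COST divides information gain by cost. RPE bounds their simple regret and reports substantial savings in simulations.

Consider an agency that runs the S-P_COST planner on its historical records to decide who should receive a ride in an upcoming study. It would expect the recommendation to stabilize as records accumulate. Without costs this expectation is justified, because greedy variance maximization converges to a D-optimal design. What does it converge to once variance is divided by cost?

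To our knowledge this question has not been studied, and the answer is that there may be no limit. The agency can be told to give the expensive intervention to almost everyone, then to almost no one, and so on indefinitely. The expensive recommendations can also be the uninformative ones.

Our contributions are as follows:

- We construct one small instance on which both algorithms of RPE oscillate across essentially the whole feasible range of cost and information (Theorem 6.1).
- We show that the resulting efficiency loss, the square of the cost ratio, is the exact worst case for the fully updated planner. Ignoring costs loses at most the cost ratio itself (Theorem 6.2).
- We prove that subtracting a price from the variance is the only smooth way to combine variance and cost that always converges (Theorem 6.3). Every other way can emulate arbitrary dynamics (Theorem 6.4).

Section 7 discusses limitations and open problems.

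## 2 Related Work

**Sequential optimal design.** Wynn (1970) proved that sampling the point of largest predictive variance converges to a D-optimal design. Pronzato (2010) studies designs penalized by cost, and Pronzato & Wang (2020) prove convergence of a rule that thins a random stream of design points. Closest to our work, Metelkina & Pronzato (2017) treat random covariates with additive costs and construct a sequential allocation that converges to the penalized optimum. The positive half of Theorem 6.3 is a version of their result, which we prove only for completeness. Our contribution is the converse.

**Allocations of bandit algorithms.** The planner in RPE modifies that of Zanette et al. (2021), and its information gain is that of Russo & Van Roy (2018). Liu et al. (2026) show that the allocation of LinUCB approaches the D-optimal designs when gaps are small. Chen & Lu (2026) show that low regret forces allocations to vary across runs. The oscillation studied here occurs within a run, and it affects a planner that never observes a reward.

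**Cost-aware Bayesian optimization.** Improvement per unit cost (Snoek et al., 2012) can be arbitrarily suboptimal under a finite budget (Astudillo et al., 2021). Our results concern a fixed instance and persist however long the algorithm runs.

**Dynamics of learning.** Cycling of best responses to running averages goes back to Shapley (1964), and Andrade et al. (2021) prove universality for learning in matrix games. Our oscillator is a variant of the cyclic threshold networks of Glass & Pasternack (1978). Approximating vector fields by recurrent networks is standard (Funahashi & Nakamura, 1993). The new step is to realize such networks inside a greedy design algorithm. Theorem 6.3 resembles Roberts' (1979) characterization of affine maximizers in form, but does not use it.

## 3 Setting

An *instance* has finitely many contexts $s$, drawn i.i.d. from a distribution $\mu$ of full support, and finitely many actions $a$. Each pair has a cost $c(s,a)>0$ and a feature $\phi(s,a)$, and the features span $\mathbb R^d$. The reward is $\phi(s,a)^\top\theta$ plus independent standard Gaussian noise. A possibly randomized policy $\pi$ has information matrix and cost

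$$A(\pi)=\mathbb E_{s\sim\mu,\,a\sim\pi(s)}[\phi(s,a)\phi(s,a)^\top],\qquad c(\pi)=\mathbb E_{s\sim\mu,\,a\sim\pi(s)}[c(s,a)].$$

Thus $A(\pi)/c(\pi)$ is the information bought per unit cost. We call $\mathrm{eff}(\pi)=\det A(\pi)^{1/d}/c(\pi)$ the *efficiency* of $\pi$ and write $\mathrm{eff}^\star$ for its maximum.

A *start* is an initial count $n_0\ge1$ and a matrix $\Sigma_{n_0}\succ0$. In round $n\ge n_0$ an algorithm uses the past to choose a deterministic policy $\pi_n$. It applies $\pi_n$ to a fresh context, obtaining a feature $\phi_n$, and sets

$$\Sigma_{n+1}=\Sigma_n+\phi_n\phi_n^\top,\qquad A_n=\Sigma_n/n.$$

Let $\bar\pi_n$ be the uniform mixture of $\pi_{n_0},\dots,\pi_{n-1}$. For a planner, this is the policy handed to the sampler. We say that the algorithm *converges* if $A_n$ has a limit. Since $A_n-A(\bar\pi_n)\to0$ almost surely (Appendix B), this is the same as convergence of $A(\bar\pi_n)$.

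**Notation.** We write $\|x\|_P^2=x^\top Px$. Matrix norms are operator norms, $\preceq$ is the positive semidefinite order, $e_i$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector.

## 4 Algorithms

### 4.1 Static Pure Exploration

The S-P_COST planner selects

$$\pi_n(s)\in\arg\max_a\ \|\phi(s,a)\|^2_{\Sigma_n^{-1}}\big/c(s,a).$$

Algorithm 1 of RPE, which we take with unit step size, recomputes this policy only when $\det\Sigma_n$ has doubled. We call that version *lazy*. The *fully updated* version recomputes it every round. Treating both shows that the oscillation is not caused by stale updates.

More generally, fix a finite set $\mathcal C$ of costs. A *score* is a family of continuous, unbounded functions $f_c:[0,\infty)\to\mathbb R$, for $c\in\mathcal C$, each with a continuous positive derivative on $(0,\infty)$. Its planner selects, in every round,

$$\pi_n(s)\in\arg\max_a\ f_{c(s,a)}\big(\|\phi(s,a)\|^2_{A_n^{-1}}\big).$$

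The score is a *price rule* if there is a function $p:\mathcal C\to\mathbb R$ such that

$$f_c(v)\ge f_{c'}(v')\iff v-p(c)\ge v'-p(c').$$

Ignoring costs is the price rule $p=0$. If $|\mathcal C|\ge2$, none of $v/c$, $\sqrt v/c$, $\log(1+v)/c$ and $\sqrt v-c$ is a price rule.

### 4.2 Bayesian Pure Exploration

Give $\theta$ the prior $\mathcal N(0,\Sigma_{n_0}^{-1})$, so that the posterior is $\mathcal N(\hat\theta_n,\Sigma_n^{-1})$. Let $g_n(s,a)$ be the posterior mutual information between the reward of $a$ in context $s$ and the best action in $s$. IG_COST maximizes $g_n(s,a)/c(s,a)$. We analyze this exact rule, which is Equation (7) of RPE. Probabilities for IG_COST include the draw of $\theta$.

For S-P_COST and IG_COST, the count $n_0$ only labels the rounds and affects no decision.

## 5 A Synthetic Instance

Fix $\gamma>1$ and small $\beta,\eta>0$. There are three parameters, a cheap action of cost $1$, and an expensive action of cost $\gamma$. Put

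$$\bar m=\tfrac{\gamma+1}2,\qquad \Delta=\tfrac{\gamma-1}2,\qquad u=\beta\mathbf 1/\bar m .$$

Context $0$ has probability $\beta$, and both of its actions have feature $\mathbf 1$. In context $i\in\{1,2,3,4\}$, the cheap action has feature $t_iy_i$ and the expensive action has feature $t_i\sqrt\gamma\,(y_i+\eta w_i)$, where:

| $i$ | probability | $t_i$ | $y_i$ | $w_i$ |
|---|---|---|---|---|
| 1 | $\beta$ | $\beta^{-1/2}$ | $e_1$ | $e_2-e_3-\frac\beta4(u+e_3)$ |
| 2 | $\beta$ | $\beta^{-1/2}$ | $e_2$ | $u+e_1$ |
| 3 | $\beta$ | $\beta^{-1/2}$ | $e_3$ | $u+e_2$ |
| 4 | $1-4\beta$ | $\eta$ | $e_3$ | $-(u+e_1)$ |

In each of these four contexts, the expensive action gives about $\gamma$ times the information at $\gamma$ times the cost. The ratio is nearly tied, so the small term $\eta w_i$ decides the choice. The choice nevertheless changes the context's contribution to the design by a factor $\gamma$. Because $w_i$ and $y_i$ can be set separately, a context can respond to one part of the design while changing another.

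Let $z_i\in[-1,1]$ be the running average of the choices in context $i$, coding expensive as $+1$ and cheap as $-1$. Context 2 follows the sign of $z_1$, and context 3 follows the sign of $z_2$. Context 1 reverses only when $z_3$ has almost caught up with $z_2$, which happens near the extremes. These three contexts make the information rise and fall. Context 4 accounts for most of the spending and moves opposite to context 1.

## 6 Theoretical Guarantees

Our first result makes this description rigorous. All proofs are in the appendices.

**Theorem 6.1 (Oscillation between the best and worst designs).** *Let $\gamma>1$, $\epsilon\in(0,1)$ and $\lambda>0$. There are a matrix $B\succ0$ and an instance with $d=3$, five contexts, two actions of costs $1$ and $\gamma$, and $\|\phi\|\le1$, in which every policy satisfies*

$$(1-\epsilon)B\preceq A(\pi)\preceq(1+\epsilon)\gamma B,$$

*and the following holds. Run lazy S-P_COST, fully updated S-P_COST or IG_COST from the matrix $\lambda I$. With probability at least $1-\epsilon$, each of the following occurs for infinitely many $n$:*

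$$c(\bar\pi_n)\le1+\epsilon\quad\text{and}\quad A(\bar\pi_n)\succeq(1-\epsilon)\gamma B,\tag{1}$$

$$c(\bar\pi_n)\ge(1-\epsilon)\gamma\quad\text{and}\quad A(\bar\pi_n)\preceq(1+\epsilon)B.\tag{2}$$

Information per unit cost thus alternates between about $\gamma B$ and about $B/\gamma$, in every direction at once. On the same instance, the cost-unaware planner obtains about $B$. RPE asks whether its methods can be guaranteed to use fewer resources than their cost-unaware counterparts. Measured by the cost of a given information matrix, S-P_COST is here infinitely often about $\gamma$ times cheaper, and infinitely often about $\gamma$ times more expensive.

The loss in (2) is the largest possible for the fully updated planner.

**Theorem 6.2 (Exact worst-case efficiency).** *On every instance with costs in $[1,\gamma]$, fully updated S-P_COST satisfies*

$$\liminf_n\ \mathrm{eff}(\bar\pi_n)\ge \mathrm{eff}^\star/\gamma^2\quad\text{almost surely},$$

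*and $\gamma^2$ cannot be replaced by a smaller number. The fully updated planner that ignores costs satisfies the same bound with $\gamma$ in place of $\gamma^2$.*

One might hope to restore convergence by tempering the cost, or by subtracting it from a confidence width. The next result rules out both. For prices $p$, write $p(\pi)$ for the expectation of $p(c(s,a))$ under $\pi$.

**Theorem 6.3 (Only price rules converge).** *Let $f$ be a score.*

*(a) Suppose $f$ is a price rule. On every instance with costs in $\mathcal C$ and from every start, $A_n$ converges almost surely to the common information matrix of the maximizers of $\log\det A(\pi)-p(\pi)$.*

*(b) Suppose $f$ is not a price rule. There are distinct $c,c'\in\mathcal C$ such that, for every $\epsilon\in(0,1)$, some two-action instance and start have the following property. With probability at least $1-\epsilon$, $A_n$ has no limit and $c(\bar\pi_n)$ comes within $\epsilon$ of each of $c$ and $c'$ infinitely often. On that instance, this event has positive probability from every start.*

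With two actions of equal cost, IG_COST selects an action of largest variance (Lemma A.2), so it converges by (a). Its oscillation in Theorem 6.1 is therefore caused by the unequal costs, however close they are.

Cycles are only one of the behaviors available to a rule that is not a price rule.

**Theorem 6.4 (All other rules are universal).** *Let $f$ be a score that is not a price rule. Let $G:\mathbb R^m\to\mathbb R^m$ be continuous with $x+G(x)$ bounded, and let $\epsilon\in(0,1)$. There are a two-action instance, a start and a linear map $\Pi$ such that, with probability at least $1-\epsilon$, we have $\|\Pi(A_n)-x_n\|\le\epsilon$ for all $n\ge n_0$, for a sequence satisfying*

$$x_{n_0}=0,\qquad x_{n+1}=x_n+\frac{G(x_n)+\varepsilon_n}{n+1},\qquad\|\varepsilon_n\|\le\epsilon .$$

This is an Euler scheme for $\dot x=G(x)$ in the time variable $\log n$, with error at most $\epsilon$ in the vector field. Every continuous vector field on a closed ball, including the Lorenz field, extends to an admissible $G$.

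## 7 Discussion and Conclusion

A price rule makes all contexts ascend one concave objective. Under any other score, the rate of exchange between the variances of two actions differs from one somewhere. That discrepancy is enough to make contexts act as arbitrary threshold gates. A designer who needs convergence on every instance should therefore subtract a price from the variance itself.

These results are worst-case and asymptotic. The constructions use nearly tied scores and a large effective regularizer, and the oscillation is slow because it takes place in $\log n$. They are compatible with the regret bounds and empirical savings reported in RPE. We leave open whether fully updated S-P_COST can cycle when $d=2$, and which natural classes of instances force it to converge.

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

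Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript under review, n.d.

R. Astudillo, D. Jiang, M. Balandat, E. Bakshy, and P. Frazier. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.

Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

A. Chohlas-Wood, M. Coots, H. Zhu, E. Brunskill, and S. Goel. Learning to be fair: A consequentialist approach to equitable decision-making. arXiv:2109.08792, 2021.

K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6, 1993.

L. Glass and J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*, 6, 1978.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

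Y. Liu, V. Y. F. Tan, and Y. Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

A. Metelkina and L. Pronzato. Information-regret compromise in covariate-adaptive treatment allocation. *Annals of Statistics*, 45(5), 2017.

L. Pronzato. Penalized optimal designs for dose-finding. *Journal of Statistical Planning and Inference*, 140(1), 2010.

L. Pronzato and H. Wang. Sequential online subsampling for thinning experimental designs. arXiv:2004.00792, 2020.

K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

J. Snoek, H. Larochelle, and R. P. Adams. Practical Bayesian optimization of machine learning algorithms. *NeurIPS*, 2012.

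H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41(5), 1970.

A. Zanette, K. Dong, J. N. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A Information Gain with Two Actions

Let the posterior be $\mathcal N(\hat\theta,\Sigma^{-1})$, and let $\xi\ne0$ be the difference between the two features of a context. The best action is determined by $J=\mathbb 1\{X>t\}$, where

$$X=\frac{\xi^\top(\theta-\hat\theta)}{\|\xi\|_{\Sigma^{-1}}}\sim\mathcal N(0,1),\qquad t=-\frac{\xi^\top\hat\theta}{\|\xi\|_{\Sigma^{-1}}}.$$

The reward of an action with feature $\phi$ is jointly Gaussian with $X$, with squared correlation

$$\rho^2=\frac{(\xi^\top\Sigma^{-1}\phi)^2}{\|\xi\|^2_{\Sigma^{-1}}\,(1+\|\phi\|^2_{\Sigma^{-1}})}.\tag{3}$$

Its information gain is therefore $\psi(q,t)=I(J;\sqrt q\,X+Z)$, where $Z$ is an independent standard normal and $q=\rho^2/(1-\rho^2)$. By Cauchy–Schwarz, $q\le\|\phi\|^2_{\Sigma^{-1}}$.

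Let $\Phi$ be the standard normal distribution function, and put $\chi=(\Phi')^2/(\Phi(1-\Phi))$.

**Lemma A.1.** *The function $\psi$ is strictly increasing in $q$. Moreover, $\psi(q,t)=(1+o(1))\,q\chi(t)/2$ uniformly as $q(1+t^2)\to0$.*

*Proof.* Put $Y=\sqrt qX+Z$. For any input of finite variance, $\frac{d}{dq}I(X;Y)=\frac12\mathbb E\operatorname{Var}(X\mid Y)$ (Guo et al., 2005). Apply this to both terms of $I(J;Y)=I(X;Y)-I(X;Y\mid J)$ to get

$$\partial_q\psi=\tfrac12\,\mathbb E\operatorname{Var}\big(\mathbb E[X\mid Y,J]\ \big|\ Y\big).$$

For a standard normal variable, the conditional mean given its side of a threshold $t$ has variance $\chi(t)$. Given $Y$, the variable $X$ is normal with variance $1/(1+q)$. Its standardized threshold is distributed as $T=\sqrt{1+q}\,t+\sqrt q\,Z$. Hence

$$\partial_q\psi=\frac{\mathbb E\chi(T)}{2(1+q)}>0 .$$

The Mills bound $\Phi'(t)/(1-\Phi(t))\le1+|t|$ gives $|(\log\chi)'(t)|\le3(1+|t|)$. Also $|T-t|\le q|t|+\sqrt q\,|Z|$. So if $q(1+t^2)\le\omega^2\le1$, then

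$$|\log\chi(T)-\log\chi(t)|\le C\omega(1+Z^2)$$

for an absolute constant $C$. By dominated convergence, $\mathbb E\chi(T)/\chi(t)\to1$ uniformly as $\omega\to0$. Integrate in $q$, using $\psi(0,t)=0$. ∎

**Lemma A.2.** *Of two actions, one with strictly larger predictive variance has strictly larger information gain.*

*Proof.* Put $v_i=\|\phi_i\|^2_{\Sigma^{-1}}$ and $k=\phi_1^\top\Sigma^{-1}\phi_2$. By (3), the difference of squared correlations has the sign of

$$(v_1-k)^2(1+v_2)-(v_2-k)^2(1+v_1)=(v_1-v_2)\big[(v_1+v_2-2k)+(v_1v_2-k^2)\big].$$

The bracket is positive when $\phi_1\neq\phi_2$. Apply Lemma A.1. ∎

## B Proofs of Theoretical Results

We use one concentration fact throughout. The sum $W_n=\sum_{j=n_0}^{n-1}(\phi_j\phi_j^\top-A(\pi_j))$ is a martingale with bounded increments. Azuma's inequality, applied entrywise, gives $\mathbb P(\|W_n\|>\tau n)\le Ce^{-\tau^2n/C}$, where $C$ depends only on the features. Hence $W_n/n\to0$ almost surely. For fixed features and $\tau>0$, a union bound also gives

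$$\mathbb P\big(\|W_n\|\le\tau n\ \text{ for all }n\ge n_0\big)\to1\quad\text{as }n_0\to\infty,\tag{4}$$

uniformly over algorithms.

### B.1 An Oscillator That Tolerates Delay

Consider sequences $z_n,\sigma_n\in[-1,1]^4$ with

$$(n+1)z_{n+1}=nz_n+\sigma_n.\tag{5}$$

Write $\Gamma=z_2-z_3$, omitting the time index when it is clear. Suppose $\sigma_n$ changes only at *refresh times*, which form an infinite set containing $n_0$. Let $0<\beta\le1/30$ and $b_-,b_+\in(0,\beta)$. We impose two rules at refresh times.

**(R1)** If $|\Gamma|\ge\beta$, then $\sigma_1=\operatorname{sign}\Gamma$. If $|z_1|\ge\beta$, then $\sigma_2=-\sigma_4=\operatorname{sign}z_1$. If $|z_2|\ge\beta$, then $\sigma_3=\operatorname{sign}z_2$.

**(R2)** For each sign $\varsigma$, if $\varsigma z_3\ge1-3\beta$, then $\sigma_1=\varsigma$ when $\varsigma\Gamma\ge\frac32b_\varsigma$, and $\sigma_1=-\varsigma$ when $\varsigma\Gamma\le b_\varsigma$.

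**Lemma B.1.** *If $z_{n_0}=(-1,-1,-1,1)$, then $z_n$ comes within $4\beta$ of each of $\pm(1,1,1,-1)$ infinitely often, in the maximum norm.*

*Proof.* Call a refresh time *low* if $z_1,z_2,z_3\le-1+3\beta$, and *high* if $z_1,z_2,z_3\ge1-3\beta$. We show that a low time $N$ is followed by a high time at which $z_4\le-1+4\beta$. The lemma then follows by induction, since $n_0$ is low and the rules are preserved by negating $(z,\sigma)$ and exchanging $b_-$ and $b_+$.

The quantity $D_i(n)=n(1-z_{n,i})$ is nondecreasing, and it is constant while $\sigma_i=1$. Since $(2-3\beta)/(1+\beta)>3/2$,

$$z_{j,i}\le-1+3\beta,\quad z_{n,i}>-\beta,\quad n>j\quad\Longrightarrow\quad n>\tfrac32j.\tag{6}$$

*Phase 1.* Let $T_1$ be the first refresh time after $N$ with $z_1>-\beta$. Before $T_1$ we have $\sigma_2=-1$, so $z_2$ does not increase, and hence $\sigma_3=-1$. Thus on $[N,T_1]$ we have $z_2,z_3\le-1+3\beta$, and $n\Gamma_n$ is constant. If $T_1$ were infinite, then $\Gamma_n\to0$, (R2) would eventually force $\sigma_1=1$, and $z_1$ would tend to $1$. So $T_1$ is finite.

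Since $z_1$ has increased, there is a first refresh time $j\in[N,T_1)$ with $\sigma_1\ne-1$. At that time $z_1\le-1+3\beta$, and (R2) gives $\Gamma_j>-\frac32b_-$. By (6),

$$\Gamma_{T_1}=j\Gamma_j/T_1>-b_- .$$

*Phase 2.* Let $T_2$ be the first refresh time after $T_1$ with $z_2>-\beta$. On $[T_1,T_2)$ we have $\sigma_3=-1$. Therefore $z_3\le-1+3\beta$ and $n\Gamma_n$ is nondecreasing. It follows that $\Gamma_n>-b_-$, and (R2) gives $\sigma_1=1$. If $T_2$ were infinite, then $z_1\to1$ and consequently $z_2\to1$. So $T_2$ is finite, and $T_2>\frac32T_1$ by (6). At time $T_2$,

$$D_1<(1+\beta)T_1\le0.7\,T_2,\qquad D_2<(1+\beta)T_2,\qquad D_3\ge(2-3\beta)T_2 .$$

In particular, $z_1\ge0.3$, $\Gamma\ge\beta$ and $\max(D_1,D_2)\le\frac23D_3$.

*Phase 3.* Let $N'$ be the first refresh time after $T_2$ with $\Gamma<\beta$. On $[T_2,N')$, (R1) gives $\sigma_1=1$. Hence $z_1\ge0.3$, $\sigma_2=1$ and $\sigma_4=-1$. If $N'$ were infinite, then $z_2\to1$, then $z_3\to1$, and so $\Gamma\to0$. Thus $N'$ is finite.

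During this phase $D_1$ and $D_2$ are constant, so $\max(D_1,D_2)\le\frac23D_3$ still holds at $N'$. There,

$$\beta>\Gamma=\frac{D_3-D_2}{N'}\ge\frac{D_3}{3N'}.$$

Hence $D_i<3\beta N'$ for $i\le3$, and $N'$ is high. Finally, $(2-3\beta)T_2\le D_3(N')<3\beta N'$, which gives $z_{N',4}\le-1+2T_2/N'\le-1+4\beta$. ∎

### B.2 The Two Cost-Sensitive Algorithms

*Proof of Theorem 6.1.* Use the instance of Section 5 with $\beta=\epsilon/(30\gamma)$. We choose $\eta$ small and then $n_0$ large, and we normalize the features at the end. For $z\in[-1,1]^4$ put

$$m_i=\bar m+\Delta z_i\in[1,\gamma],\qquad M(z)=\operatorname{diag}(m_1,m_2,m_3)+\beta\mathbf 1\mathbf 1^\top .$$

Let $\sigma_{n,i}$ be $+1$ if $\pi_n$ takes the expensive action in context $i$, and $-1$ otherwise. Define $z_n$ by (5) with $z_{n_0}=(-1,-1,-1,1)$, and take $\Sigma_{n_0}=n_0M(z_{n_0})$.

*Step 1: the signs of $y_i^\top M(z)^{-1}w_i$ obey (R1) and (R2).* Put $r_i=1/m_i$ and $R=1/\beta+r_1+r_2+r_3$. By the Sherman–Morrison formula, $M^{-1}=\operatorname{diag}(r)-rr^\top/R$. For $j\ne i$ this gives

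$$e_i^\top M^{-1}e_j=-\frac{r_ir_j}R,\qquad e_i^\top M^{-1}u=\frac{r_i}{R\bar m},\qquad e_i^\top M^{-1}(u+e_j)=\frac{r_i\Delta}{R\bar m\,m_j}\,z_j .$$

For $i=2,3,4$, the quantity $y_i^\top M^{-1}w_i$ is therefore a positive multiple of $z_1$, $z_2$ and $-z_1$, respectively. For $i=1$,

$$y_1^\top M^{-1}w_1=\frac{r_1\Delta}{Rm_2m_3}\,(\Gamma-\vartheta),\qquad \vartheta=\frac{\beta\, m_2z_3}{4\bar m}.$$

Since $|\vartheta|\le\beta/2$, the signs in (R1) hold strictly.

Take $b_-=\beta/(5\bar m)$ and $b_+=\gamma b_-$, both less than $\beta$. When $|\Gamma|\ge\beta$, (R2) follows from (R1). Suppose instead that $|\Gamma|<\beta$ and $\varsigma z_3\ge1-3\beta$. Then $\varsigma z_2\ge1-4\beta$, so $m_2|z_3|$ lies in $[0.9,1.1]$ if $\varsigma=-1$, and in $[0.84\gamma,\gamma]$ if $\varsigma=+1$. In both cases $b_\varsigma<\varsigma\vartheta<\frac32b_\varsigma$. So the signs in (R2) also hold strictly.

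Each requirement in (R1) and (R2) applies on a compact set of $z$. Hence there is $\tau\in(0,1/2)$, independent of $\eta$ and $n_0$, with the following property. If $A$ is symmetric and $\|A-M(z)\|\le\tau$, then whenever a rule prescribes $\sigma_i$ at $z$, the quantity $y_i^\top A^{-1}w_i$ has the prescribed sign and magnitude at least $\tau$.

*Step 2: the design tracks $M(z_n)$.* By construction, $A(\pi_n)=M(\sigma_n)+O(\eta)$. Here and below, constants in $O(\eta)$ and $O(\eta^2)$ depend only on $\gamma$ and $\beta$. Since $M$ is affine,

$$A_n=M(z_n)+O(\eta)+W_n/n .$$

For small $\eta$ and large $n_0$, (4) shows that with probability at least $1-\epsilon/2$ we have $\|A_n-M(z_n)\|\le\tau$ for all $n\ge n_0$. We work on this event, on which $\frac12I\preceq A_n\preceq(\gamma+1)I$.

*Step 3: S-P_COST.* At a refresh time, the logarithm of the ratio of the expensive score to the cheap score in context $i$ is

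$$\log\frac{\|y_i+\eta w_i\|^2_{A_n^{-1}}}{\|y_i\|^2_{A_n^{-1}}}=2\eta\,\frac{y_i^\top A_n^{-1}w_i}{y_i^\top A_n^{-1}y_i}+O(\eta^2).\tag{7}$$

For small $\eta$, whenever a rule prescribes $\sigma_i$, this has the prescribed sign and magnitude at least $\eta\tau/2$. So (R1) and (R2) hold. The lazy planner refreshes infinitely often because $\det\Sigma_n\to\infty$.

*Step 4: IG_COST.* In context $i$, let $\phi_-$ and $\phi_+$ be the cheap and expensive features. Their difference is $\xi=t_i[(\sqrt\gamma-1)y_i+\sqrt\gamma\,\eta w_i]$.

The posterior mean is a martingale with $\mathbb E\|\hat\theta_n\|^2\le\mathbb E\|\theta\|^2\le3/n_0$. By Doob's inequality, $\sup_n\|\hat\theta_n\|^2\le n_0^{-1/2}$ except with probability $3n_0^{-1/2}$, which we make at most $\epsilon/2$. For fixed $\eta$, both actions then satisfy, in the notation of Appendix A,

$$q=O(1/n_0),\qquad qt^2\le(\xi^\top\hat\theta_n)^2\,\frac{\|\phi_\pm\|^2_{A_n^{-1}}}{\|\xi\|^2_{A_n^{-1}}}=O(n_0^{-1/2}).$$

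The two actions share the same $t$. By Lemma A.1 and (3), the logarithm of the ratio of their gains per unit cost is

$$\log\frac{(\xi^\top A_n^{-1}\phi_+)^2}{\gamma\,(\xi^\top A_n^{-1}\phi_-)^2}+o(1)=2\log\Big(1+\eta\,\frac{\xi^\top A_n^{-1}w_i}{\xi^\top A_n^{-1}y_i}\Big)+o(1),$$

where $o(1)\to0$ as $n_0\to\infty$, uniformly in $n\ge n_0$. The vector $\xi$ is proportional to $y_i+O(\eta)$, so this expression equals the right side of (7) plus $o(1)$. Hence (R1) and (R2) hold for large $n_0$, with every round a refresh time.

*Step 5: conclusion.* Lemma B.1 now applies to each algorithm. The average of $\sigma_{n_0},\dots,\sigma_{n-1}$ differs from $z_n$ by $O(n_0/n)$. Therefore, as $n\to\infty$,

$$A(\bar\pi_n)=M(z_n)+O(\eta)+o(1),\qquad |c(\bar\pi_n)-\bar m-\Delta z_{n,4}|\le4\beta\gamma+o(1).$$

When $z_n$ is within $4\beta$ of $(1,1,1,-1)$, both entries of $(A(\bar\pi_n),c(\bar\pi_n))$ are within $6\beta\gamma+O(\eta)+o(1)$ of those of $(\gamma I,1)$. Near the opposite corner the same holds with $(I,\gamma)$. Since $6\beta\gamma=\epsilon/5$, this proves (1) and (2) with $B=I$. The bound for all policies holds because every $A(\pi)$ equals $M(z)+O(\eta)$ for some $z$.

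Finally, multiply all features by $T=\sqrt{\lambda/n_0}\,M(z_{n_0})^{-1/2}$ and multiply $\theta$ by $T^{-1}$. No decision changes. The initial matrix becomes $\lambda I$, the matrix $B$ becomes $T^2$, and all features have norm at most $1$ when $n_0$ is large. ∎

Step 2 applies to any algorithm. For the cost-unaware planner, the variance ratio in contexts 1 to 4 is $\gamma+O(\eta)>1$, so it takes the expensive action there. Its information is about $\gamma B$ and its cost about $\gamma$, as stated after Theorem 6.1.

### B.3 Price Rules and the Efficiency Bound

The following is the usual ascent argument for Wynn-type algorithms.

**Lemma B.2.** *Fix prices $p$, a matrix $Q\succ0$ and a number $p_\star$. Suppose that in every round*

$$\operatorname{tr}(A_n^{-1}A(\pi_n))-p(\pi_n)\ge\operatorname{tr}(A_n^{-1}Q)-p_\star .$$

*Then, almost surely, $\liminf_n[\log\det A_n-p(\bar\pi_n)]\ge F_\star$, where $F_\star=\log\det Q-p_\star$.*

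*Proof.* Put $\bar p_n=n^{-1}\sum_{j=n_0}^{n-1}p(\pi_j)$, $F_n=\log\det A_n-\bar p_n$ and $v_n=\|\phi_n\|^2_{A_n^{-1}}$. Choose $K$ with $K\min_s\mu(s)\ge d+1+2\max|p|$. The matrix determinant lemma gives

$$\begin{aligned}F_{n+1}-F_n&=\log(1+v_n/n)-d\log(1+1/n)-\frac{p(\pi_n)-\bar p_n}{n+1}\\&\ge\frac1n\big[\min(v_n,K)-d-p(\pi_n)+\bar p_n\big]-\frac C{n^2}.\end{aligned}$$

If $\pi_n$ selects a feature with $\|\phi\|^2_{A_n^{-1}}>K$ in some context, the bracket has conditional mean at least $1$. Otherwise its conditional mean is at least

$$\operatorname{tr}(A_n^{-1}Q)-d-p_\star+\bar p_n\ge F_\star-F_n,$$

because $x-1\ge\log x$ for each eigenvalue $x$ of $A_n^{-1}Q$. The bracket is bounded, so martingale convergence yields

$$F_{n+1}\ge F_n+\tfrac1n\min(1,F_\star-F_n)+\varepsilon_n,$$

where $\sum_n\varepsilon_n$ converges almost surely.

Put $\tilde F_n=F_n+\sum_{j\ge n}\varepsilon_j$. For any $\epsilon>0$ and all large $n$,

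$$\tilde F_{n+1}\ge\tilde F_n+\tfrac1n\min(1,F_\star-\epsilon-\tilde F_n).$$

The right side is nondecreasing in $\tilde F_n$, and the recursion with equality converges to $F_\star-\epsilon$. Hence $\liminf F_n\ge F_\star$. Finally, $\bar p_n-p(\bar\pi_n)\to0$. ∎

*Proof of Theorem 6.3(a).* The pairs $(A(\pi),p(\pi))$ form a compact convex set. By strict concavity, all maximizers of $\log\det A-p$ on this set share the same $A$. A price rule maximizes $\operatorname{tr}(A_n^{-1}A(\pi))-p(\pi)$ over policies, so Lemma B.2 applies with $(Q,p_\star)$ a maximizer. Every limit point of $(A_n,p(\bar\pi_n))$ lies in the set, and is therefore a maximizer. ∎

*Proof of Theorem 6.2.* Let $A_D$ maximize $\det A(\pi)$. Since costs are at least $1$, we have $\det A_D^{1/d}\ge\mathrm{eff}^\star$. In each context, the action chosen by S-P_COST has at least $1/\gamma$ times the largest variance. So Lemma B.2 applies with zero prices and $Q=A_D/\gamma$. Together with $c(\bar\pi_n)\le\gamma$, this gives the bound $\mathrm{eff}^\star/\gamma^2$. For the cost-unaware planner, take $Q=A_D$.

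In Theorem 6.1, the efficiency at (2) is at most $\gamma^{-2}\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$ times the efficiency at (1). Letting $\epsilon\to0$ proves sharpness. ∎

### B.4 All Other Scores

**Lemma B.3.** *Let $f$ be a score that is not a price rule. There are distinct costs $c,c'\in\mathcal C$ for which the following holds. Take any*

- *affine functions $\ell_i(z)=w_i^\top z+b_i$ on $\mathbb R^k$, for $i=1,\dots,k$;*
- *point $z^\circ\in[-1,1]^k$;*
- *positive masses $\mu_1,\dots,\mu_k$ with sum less than $1$;*
- *tolerances $\tau,\epsilon\in(0,1)$.*

*Then there are an instance with actions $-$ and $+$ of costs $c$ and $c'$, disjoint groups of contexts of probabilities $\mu_i$, a start, and a linear map $\Pi_0$ with the following property. Let $\sigma_{n,i}$ be the average sign of $\pi_n$ on group $i$, and define $z_n$ by (5) with $z_{n_0}=z^\circ$. With probability at least $1-\epsilon$, for all $n\ge n_0$,*

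$$\|\Pi_0(A_n)-z_n\|_\infty\le\tau,\qquad \sigma_{n,i}=\operatorname{sign}\ell_i(z_n)\ \text{ whenever }|\ell_i(z_n)|\ge\tau.\tag{8}$$

*From any other start, (8) holds with positive probability when $n_0$ is taken to be a sufficiently late round.*

*Proof.* Choose $c$ minimizing $f_c(0)$. For each $c'$, the function $h=f_c^{-1}\circ f_{c'}$ is continuous on $[0,\infty)$. On $(0,\infty)$ it is positive and has a continuous positive derivative. If $h'\equiv1$ for every $c'$, then $f_{c'}(v)=f_c(v+h(0))$ and $f$ is a price rule. So we can fix $c'\ne c$ and $v_+>0$ with

$$h'(v_+)=1/\kappa,\qquad\kappa>0,\quad\kappa\ne1.$$

Put $v_-=h(v_+)>0$. If the actions have normalized variances $V_-$ and $V_+$, the planner's preference is the sign of $h(V_+)-V_-$.

*Construction.* We choose $\delta$ small, then $\alpha$ small, then $L$ large, then $n_0$ large. The feature space has orthonormal basis $e_0,\dots,e_{k+L}$, and we identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$. Because $\kappa\ne1$, there are $a_i^\pm\in\mathbb R^k$ with

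$$\kappa a_i^+-a_i^-=2e_i/\mu_i,\qquad a_i^--a_i^+=w_i/2.\tag{9}$$

Put $y_i^-=e_0+\delta a_i^-$ and $y_i^+=\sqrt\kappa\,(e_0+\delta a_i^+)$. Group $i$ consists of contexts $(i,j)$ for $1\le j\le L$, each of probability $\mu_i/L$, with features

$$\phi_\pm=\sqrt\alpha\,y_i^\pm+t_i^\pm e_{k+j}.$$

Choose $t_i^\pm>0$ so that $\|\phi_+\|^2=v_+$ and $\|\phi_-\|^2=v_--\alpha^2\delta^2b_i$. This is possible for small $\alpha$. Write $Y_i^\pm=y_i^\pm(y_i^\pm)^\top$, and define

$$H(z)=\tfrac12\sum_i\mu_iz_i\,(Y_i^+-Y_i^-),\qquad A^\circ=I+\alpha H(z^\circ).$$

The remaining probability goes to *neutral* contexts, whose two actions have the same feature. We choose them to contribute exactly $I-\frac\alpha2\sum_i\mu_i(Y_i^++Y_i^-)\succ0$ to every $A(\pi)$. We also require that $d=k+L+1$ of them have feature outer products averaging to $A^\circ$. To arrange both, give those $d$ contexts a tiny probability, and realize the positive definite remainder by scaled eigenvectors.

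*Tracking.* In $A(\pi)$, the groups contribute a diagonal block with entries $O(1/L)$ on the last $L$ coordinates. They also contribute a cross block with $L$ columns, each of norm $O(1/L)$. Hence

$$A(\pi_n)=I+\alpha H(\sigma_n)+O(L^{-1/2}).$$

Take $L$ so large that this error is at most $\alpha^3/3$. Suppose $\|A_{n_0}-A^\circ\|\le\alpha^3/3$. By (4) and the linearity of $H$, for large $n_0$ we have, with probability at least $1-\epsilon$,

$$\|A_n-I-\alpha H(z_n)\|\le\alpha^3\quad\text{for all }n\ge n_0.\tag{10}$$

By the first equation in (9), every $x\in\mathbb R^k$ satisfies

$$x^\top H(z)e_0=\delta\,x^\top z,\qquad x^\top H(z)x=O(\delta^2\|x\|^2).\tag{11}$$

So the map $\Pi_0(A)_i=e_i^\top Ae_0/(\alpha\delta)$ satisfies the first part of (8) once $\alpha^2\le\tau\delta$.

*Decisions.* Write $H=H(z_n)$. It is supported on the span of $e_0,\dots,e_k$, where $\phi_\pm$ has component $\sqrt\alpha\,y_i^\pm$. By (10), in every context of group $i$,

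$$V_\pm=\|\phi_\pm\|^2_{A_n^{-1}}=\|\phi_\pm\|^2-\alpha^2(y_i^\pm)^\top Hy_i^\pm+O(\alpha^3),$$

with constants independent of $L$. By (11) and the second equation in (9),

$$(y_i^-)^\top Hy_i^--\kappa^{-1}(y_i^+)^\top Hy_i^+=2\delta\,(a_i^--a_i^+)^\top He_0+O(\delta^4)=\delta^2w_i^\top z_n+O(\delta^4).$$

Expanding $h$ at $v_+$ now gives

$$h(V_+)-V_-=\alpha^2\big[\delta^2\ell_i(z_n)+O(\delta^4)+o(1)\big],$$

where $o(1)\to0$ as $\alpha\to0$, uniformly in $n$ and $L$. Choosing $\delta$ and then $\alpha$ small proves the second part of (8).

*Starts.* The start $\Sigma_{n_0}=n_0A^\circ$ meets our assumption on $A_{n_0}$. From any other start, there is a positive probability that the contexts before round $n_0$ cycle through the $d$ special neutral contexts. On that event $A_{n_0}=A^\circ+O(1/n_0)$, and the argument applies conditionally for large $n_0$. ∎

*Proof of Theorem 6.3(b).* Let $\beta\le1/30$. Apply Lemma B.3 with $k=4$, $z^\circ=(-1,-1,-1,1)$, masses $(\beta,\beta,\beta,1-4\beta)$, $\tau=\beta/100$, and

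$$\ell_1=z_2-z_3-\tfrac\beta2z_3,\qquad\ell_2=z_1,\qquad\ell_3=z_2,\qquad\ell_4=-z_1 .$$

Then (8) implies (R1). It also implies (R2) with $b_\pm=0.4\beta$, because $\frac\beta2|z_3|\in[0.45\beta,0.5\beta]$ when $|z_3|\ge1-3\beta$. By Lemma B.1, $z_n$ comes within $4\beta$ of both corners infinitely often. Hence $\Pi_0(A_n)$, and with it $A_n$, has no limit.

Group 4 has probability $1-4\beta$, so $c(\bar\pi_n)$ comes within $O(\beta)$ of each of $c$ and $c'$ infinitely often. Take $\beta$ small in terms of $\epsilon$. The last sentence of Lemma B.3 covers all other starts. ∎

*Proof of Theorem 6.4.* Let $\|x+G(x)\|\le R$ for all $x$, and let $\mathcal K$ be the closed ball of radius $R+1$. By the Stone–Weierstrass theorem, $x+G(x)$ is within $\epsilon/2$ on $\mathcal K$ of a trigonometric polynomial. Each of its finitely many terms is a fixed vector times a function of one linear form.

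Approximate each such function by a staircase with small steps at distinct locations. This gives a sum

$$\sum_{i=1}^kU_i\operatorname{sign}(\omega_i^\top x+b_i),\qquad U_i\in\mathbb R^m,$$

where constants are represented by $\omega_i=0$ and $b_i=1$. For small $\tau$, at most one step of each staircase has $|\omega_i^\top x+b_i|<\tau$. If the steps are small enough, the sum is therefore within $\epsilon$ of $x+G(x)$ on $\mathcal K$, whatever values in $[-1,1]$ replace those exceptional signs.

Let $U$ be the matrix with columns $U_i$. Apply Lemma B.3 with $\ell_i(z)=\omega_i^\top Uz+b_i$, $z^\circ=0$ and masses $1/(k+1)$. Put $x_n=Uz_n$. By (5),

$$x_{n+1}=x_n+\frac{U\sigma_n-x_n}{n+1}.$$

If $x_n\in\mathcal K$, then (8) gives $\|U\sigma_n-x_n-G(x_n)\|\le\epsilon$. Hence $U\sigma_n\in\mathcal K$, and $x_{n+1}\in\mathcal K$ by convexity. The claimed recursion follows by induction. Finally, take $\Pi=U\Pi_0$, with $\tau$ small enough that $\tau\sum_i\|U_i\|\le\epsilon$. ∎
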